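# Memory requirements of the subgradient extragradient algorithm for variational inequalities without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract** The subgradient extragradient algorithm of Chen, Huang and Zhang converges for continuous variational inequalities in $\mathbb R^n$ whose dual problem is solvable. To achieve this, it stores every half-space it has generated and projects onto the farthest one. We ask how much of this memory is needed. Under the same assumptions, $n+1$ stored half-spaces suffice if new half-spaces may be merged into old ones, and the complexity bound is unchanged. For $n\ge2$, no deterministic rule that stores at most $n-1$ half-spaces and makes no extra evaluations of the mapping converges on all such problems, even the smooth unconstrained ones. The least memory for these rules is therefore $n$ or $n+1$, and in the plane it is exactly $2$. We also replace the farthest half-space by a random past one. For sampling laws that are monotone in the index, we determine exactly when convergence is preserved.

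**Keywords** Nonmonotone variational inequality · Subgradient extragradient algorithm · Half-space aggregation · Memory lower bound · Global convergence

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VI$(F,C)$ and its dual have the solution sets

$$S=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in C\},$$
$$S_D=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0\ \ \forall x\in C\}.$$

Each point $y\in C$ yields a half-space $\{x:\langle F(y),x-y\rangle\le0\}$ that contains $S_D$.

When $S=S_D\neq\emptyset$, methods such as the subgradient extragradient algorithm [2] converge without storing these half-spaces. When only $S_D\ne\emptyset$ is known, the classical argument gives just a convergent subsequence [3], because a cluster point need not belong to $S_D$. Ye and He [4] obtained convergence of the whole sequence by projecting onto the intersection of $C$ with all past half-spaces; see also [5]. Later algorithms [6–8] made the projection cheaper. Chen, Huang and Zhang [1] reduced it to a single correction, in which a subgradient extragradient step is followed by a projection onto the farthest past half-space. Their $k$-th iteration still stores and examines $k+1$ half-spaces.

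Other approaches with bounded storage answer different questions. Ellipsoid methods [9, 10] compute a solution of prescribed accuracy. The algorithm in [11] projects onto at most three half-spaces, but it relies on an additional oracle for the dual gap.

The form of the algorithm in [1] raises a precise question: *how much of the past does the correction need?* Let $m(n)$ be the least number of half-spaces that a deterministic correction rule must carry between iterations in order to converge on every problem in $\mathbb R^n$ with $S_D\ne\emptyset$. Such a rule may keep, discard or merge half-spaces, but it may not evaluate $F$ at additional points (Definition 2.2). We prove that

$$n\le m(n)\le n+1\quad(n\ge2),\qquad m(2)=2. \tag{1.1}$$

For $n\geq3$ we do not decide between the two values.

We then consider a correction that examines just one past half-space, chosen at random. For sampling laws that are monotone in the index and $n\ge 2$, convergence on all problems holds exactly when infinitely many indices have an infinite expected number of draws. In particular, uniform sampling works, whereas sampling the $j$-th half-space with weight $(j+1)^a$ fails for every $a>0$.

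Several ingredients have precedents. Merging cuts is standard in bundle methods [12], and a system of $n+1$ inequalities is maintained in [13]. Our potential function is inspired by the trace-power analysis of normalized rank-one updates in [14], which concerns regret in a cutting-plane game. Spiralling trajectories are a classical obstruction to convergence [15], and the expectation argument in Sect. 3.3 is the usual one for random projections [16].

Section 2 describes the model and its basic estimates. Section 3 contains the upper bounds, the lower bound and the sampling criterion. Section 4 concludes.

## 2 Preliminaries

We write $\Pi_K$ for the projection onto a nonempty closed convex set $K$, and $B(0,r)$ for the closed ball of radius $r$. Half-spaces are closed, and $\mathbb R^n$ counts as one. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We use the inequalities $\|XY\|_*\le\|X\|_F\|Y\|_F$ and

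$$\|\Pi_K(x)-u\|^2\le\|x-u\|^2-\|x-\Pi_K(x)\|^2\qquad(u\in K). \tag{2.1}$$

Fix $\mu>0$ and $\eta,\sigma\in(0,1)$. The following step consists of Steps 2 and 3 of [1, Algorithm 3.2].

**Definition 2.1** The *basic step* at $x^k$ chooses the largest $\lambda_k\in\{\mu,\mu\eta,\mu\eta^2,\dots\}$ for which $y^k=\Pi_C(x^k-\lambda_kF(x^k))$ satisfies

$$\lambda_k\|F(x^k)-F(y^k)\|\le\sigma\|x^k-y^k\|. \tag{2.2}$$

If $x^k=y^k$ or $F(y^k)=0$, it stops with $y^k\in S$. Otherwise it sets

$$T_k=\{x:\langle x^k-\lambda_kF(x^k)-y^k,x-y^k\rangle\le0\},\qquad H_k=\{x:\langle F(y^k),x-y^k\rangle\le0\},$$

and $z^k=\Pi_{T_k}(x^k-\lambda_kF(y^k))$.

For continuous $F$ the line search is finite [1, Lemma 3.5]. Note that $C\subseteq T_k$ and $S_D\subseteq H_k$.

**Definition 2.2** A *rule with memory $m$* stores half-spaces $K_1^k,\dots,K_m^k$, all equal to $\mathbb R^n$ when $k=0$. After the basic step, let

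$$Q_k=T_k\cap H_k\cap K_1^k\cap\dots\cap K_m^k.$$

The rule chooses a point $x^{k+1}$ and half-spaces $K_i^{k+1}$ such that

$$\|x^{k+1}-u\|\le\|z^k-u\|\quad\forall u\in Q_k,\qquad K_i^{k+1}\supseteq Q_k. \tag{2.3}$$

These choices may be any deterministic functions of the entire computation so far, but they involve no further evaluations of $F$.

The rule is *convergent* if, for all $C$, all continuous $F$ with $S_D\neq\emptyset$ and all $x^0$, the run either stops or converges to a point of $S$. We denote by $m(n)$ the least memory of a convergent rule in $\mathbb R^n$.

Condition (2.3) permits projections onto one stored half-space, onto several in succession, or onto their intersection. It also permits any nonnegative combination of the available inequalities to be stored. By induction, $S_D\subseteq Q_k$ for every $k$. The algorithm of [2] has memory $0$, and that of [1] has unbounded memory.

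The next two lemmas are essentially contained in [1].

**Lemma 2.1** *For every $u\in T_k\cap H_k$,*

$$\|z^k-u\|^2\le\|x^k-u\|^2-(1-\sigma)\big(\|x^k-y^k\|^2+\|y^k-z^k\|^2\big).$$

*Proof* Using (2.1) and $u\in H_k$, and then $z^k\in T_k$, we get

$$\begin{aligned}\|z^k-u\|^2&\le\|x^k-u\|^2-\|x^k-z^k\|^2+2\lambda_k\langle F(y^k),y^k-z^k\rangle\\&\le\|x^k-u\|^2-\|x^k-y^k\|^2-\|y^k-z^k\|^2+2\lambda_k\langle F(x^k)-F(y^k),z^k-y^k\rangle.\end{aligned}$$

Now apply (2.2). □

Throughout, put $g_k=x^{k+1}-x^k$ and $d_k=\|x^{k+1}-z^k\|$.

**Lemma 2.2** *Let $F$ be continuous, $x^*\in S_D$ and $R=\|x^0-x^*\|$. Suppose that each $x^{k+1}$ is the projection of $z^k$ onto a half-space containing $x^*$. Then $\|x^{k+1}-x^*\|\le\|z^k-x^*\|\le\|x^k-x^*\|$ and*

$$\sum_k\Big[(1-\sigma)\big(\|x^k-y^k\|^2+\|y^k-z^k\|^2\big)+d_k^2\Big]\le R^2. \tag{2.4}$$

*In particular, $\sum_k\|g_k\|^2<\infty$. Every cluster point of $\{x^k\}$ lies in $S$.*

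*Proof* The inequalities follow from Lemma 2.1 and (2.1). Let $x^k\to\bar x$ along a subsequence. Then $y^k\to\bar x$, so $\bar x\in C$. For every $u\in C$,

$$\langle F(x^k)+(y^k-x^k)/\lambda_k,\ u-y^k\rangle\ge0.$$

If $\lambda_k$ is bounded away from zero along a further subsequence, passing to the limit gives $\bar x\in S$.

Otherwise $\lambda_k\to0$. The last rejected trial step $\hat\lambda_k=\lambda_k/\eta$ then gives a point $\hat y^k\to\bar x$ with

$$\|x^k-\hat y^k\|/\hat\lambda_k<\|F(x^k)-F(\hat y^k)\|/\sigma\to0.$$

The same limit argument applies to $(\hat\lambda_k,\hat y^k)$. □

## 3 Main results

The convergence results use only the assumptions of [1, Theorem 3.3].

**Condition 3.1** *The mapping $F:\mathbb R^n\to\mathbb R^n$ is continuous and $S_D\ne\emptyset$.*

### 3.1 An algorithm with $n+1$ stored half-spaces

Each move of the iterate defines an affine function

$$h_k(x)=\tfrac12\big(\|x-x^k\|^2-\|x-x^{k+1}\|^2\big),\qquad\nabla h_k=g_k.$$

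By Lemma 2.1 and (2.3), $h_k\ge0$ on $Q_k$. We distribute these inequalities among $n+1$ stored ones. The weights are chosen so that repeated movement in any direction eventually confines the iterates in that direction.

Let $v_0,\dots,v_n$ be the unit vertices of a regular simplex, so that $\sum_iv_i=0$ and $\sum_iv_iv_i^T=\frac{n+1}nI$.

**Algorithm 3.1**

**Step 1.** Choose $x^0\in\mathbb R^n$. Let $\ell_0^0,\dots,\ell_n^0$ be the zero affine function, and set $k=0$.

**Step 2.** Perform the basic step at $x^k$.

**Step 3.** Compute a singular value decomposition

$$E_k:=I+\frac n{n+1}\sum_{i=0}^n\nabla\ell_i^k\,v_i^T=\sum_{j=1}^n\beta_ju_jw_j^T.$$

Let $x^{k+1}$ be the projection of $z^k$ onto the farthest of the $2n$ half-spaces

$$\Big\{x:\sum_{i=0}^n\big(1\pm\langle w_j,v_i\rangle\big)\ell_i^k(x)\ge0\Big\},\qquad j=1,\dots,n. \tag{3.1}$$

**Step 4.** If $g_k=0$, set $\theta_k=0$ and $\alpha_k=1$. Otherwise set

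$$q_k=\sum_j\beta_j^{-2}\langle u_j,g_k\rangle w_j,\qquad\alpha_k=\min\Big\{1,\frac{\min_j\beta_j}{\|g_k\|}\Big\},\qquad\theta_k=\alpha_k\frac{q_k}{\|q_k\|}.$$

Put $\ell_i^{k+1}=\ell_i^k+(1+\langle v_i,\theta_k\rangle)h_k$ for $i=0,\dots,n$. Increase $k$ by one and return to Step 2.

**Remark 3.1** The coefficients in (3.1) and in the update of $\ell_i^k$ are nonnegative. Hence Algorithm 3.1 is a rule with memory $n+1$, whose stored half-spaces are $\{\ell_i^k\ge0\}$. In particular, the sets (3.1) contain $S_D$. Lemma 3.1 shows that $E_k$ remains invertible.

Apart from the current iterate, the algorithm stores $(n+1)^2$ numbers. Steps 3 and 4 cost one $n\times n$ singular value decomposition and $O(n^3)$ further operations, independently of $k$.

Define

$$s_k(x)=\sum_{j<k}h_j(x)=\tfrac12\big(\|x-x^0\|^2-\|x-x^k\|^2\big),\qquad\Xi_k(x)=\sum_{j<k}h_j(x)\theta_j.$$

The identities for the $v_i$ give

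$$E_{k+1}=E_k+g_k\theta_k^T,\qquad\Xi_k(x)-\Xi_k(x')=(E_k-I)^T(x-x'). \tag{3.2}$$

They also show that the sets (3.1) are $\{ns_k\pm\langle w_j,\Xi_k\rangle\ge0\}$. Finally, let

$$P_k=(E_kE_k^T)^{-1/2}=\sum_j\beta_j^{-1}u_ju_j^T,\qquad\gamma_k=\alpha_k\|P_k^2g_k\|.$$

**Lemma 3.1** *Every $E_k$ is invertible, and*

$$\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k-\tfrac14\gamma_k,\qquad\|P_{k+1}^2-P_k^2\|\le3\|P_k\|\gamma_k.$$

*Proof* We have $E_0=I$. Assume that $E_k$ is invertible and that $g_k\ne0$, the case $g_k=0$ being trivial. We drop the index $k$.

Put $O=\sum_ju_jw_j^T$ and $\vartheta=O\theta=\alpha P^2g/\|P^2g\|$. Then $O$ is orthogonal and $E_{k+1}=(P^{-1}+g\vartheta^T)O$. We shall use

$$\alpha\|P\|\|g\|\le1,\qquad\|Pg\|^2\le\|g\|\|P^2g\|. \tag{3.3}$$

The number $\tau=\langle\vartheta,Pg\rangle$ is a positive multiple of $\langle g,P^3g\rangle$, so $0\le\tau\le1$ by (3.3). By the Sherman–Morrison formula, $P^{-1}+g\vartheta^T$ has the inverse

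$$B=P-\frac{(Pg)(P\vartheta)^T}{1+\tau}.$$

Thus $E_{k+1}$ is invertible, $P_{k+1}^2=B^TB$ and $\operatorname{tr}P_{k+1}=\|B\|_*$.

By (3.3), $\|Pg\|^2\langle\vartheta,P\vartheta\rangle\le\gamma$. Therefore

$$\|BP^{-1/2}\|_F^2=\operatorname{tr}P-\frac{2\gamma}{1+\tau}+\frac{\|Pg\|^2\langle\vartheta,P\vartheta\rangle}{(1+\tau)^2}\le\operatorname{tr}P-\frac\gamma2.$$

The first assertion follows, because

$$\|B\|_*\le\|BP^{-1/2}\|_F\|P^{1/2}\|_F\le\tfrac12\big(\|BP^{-1/2}\|_F^2+\operatorname{tr}P\big).$$

For the second, expand $B^TB$ and use (3.3) again:

$$\|B^TB-P^2\|\le2\|P^2g\|\|P\vartheta\|+\|Pg\|^2\|P\vartheta\|^2\le3\|P\|\gamma.\qquad\square$$

**Lemma 3.2** *Assume Condition 3.1 and fix $x^*\in S_D$. There is a constant $c$ such that, for all $k$ and all $a\in\mathbb R^n$,*

$$|\langle a,z^k-x^*\rangle|\le\sqrt n\,\big(d_k\|a\|+c\|P_ka\|\big).$$

*Proof* Let $R=\|x^0-x^*\|$. By Lemma 2.2, all $x^k$ and $z^k$ lie within $R$ of $x^*$, and $d_k\le R$. Since $h_j(x^*)\ge0$ and $\|\theta_j\|\le1$,

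$$\|\Xi_k(x^*)\|\le s_k(x^*)\le R^2/2.$$

We also have $s_k(z^k)\le2R^2$.

The function $ns_k\pm\langle w_j,\Xi_k\rangle$ has gradient $n(x^k-x^0)\pm(\beta_ju_j-w_j)$, whose norm is at most $\beta_j+1+2nR$. Each half-space in (3.1) is within distance $d_k$ of $z^k$. Using both signs gives

$$|\langle w_j,\Xi_k(z^k)\rangle|\le2nR^2+d_k(\beta_j+1+2nR).$$

By (3.2),

$$\beta_j\langle u_j,z^k-x^*\rangle=\langle w_j,\Xi_k(z^k)-\Xi_k(x^*)\rangle+\langle w_j,z^k-x^*\rangle.$$

Hence $|\langle u_j,z^k-x^*\rangle|\le d_k+c/\beta_j$, with $c=(4n+1)R^2+2R$. Expand $a$ in the basis $\{u_j\}$ and apply the Cauchy–Schwarz inequality. □

**Theorem 3.1** *Assume Condition 3.1. Then Algorithm 3.1 either stops at a solution or generates a sequence converging to a solution of* VI$(F,C)$*. Consequently, $m(n)\le n+1$. Moreover, for every iteration $k$ that is completed,*

$$\min_{0\le i\le k}\|x^i-y^i\|^2\le\frac{\operatorname{dist}^2(x^0,S_D)}{(1-\sigma)(k+1)}.$$

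*Proof* The complexity bound follows from (2.4). Suppose that the run is infinite, and fix $x^*\in S_D$.

Since $\operatorname{tr}P_0=n$, Lemma 3.1 gives $\|P_k\|\le n$ and $\sum_k\gamma_k\le4n$. As $g_k\to0$, we have $\alpha_k=1$ for all large $k$. With $M_k=P_k^2$, it follows that

$$\sum_k\|M_kg_k\|<\infty,\qquad\sum_k\|M_{k+1}-M_k\|<\infty.$$

Thus $M_k$ converges to a symmetric positive semidefinite matrix $M$.

The sequence $\{x^k\}$ is bounded, so the differences

$$M_{k+1}x^{k+1}-M_kx^k=(M_{k+1}-M_k)x^{k+1}+M_kg_k$$

are absolutely summable. Hence $Mx^k$ converges. Equivalently, the component of $x^k$ orthogonal to $\ker M$ converges.

Now let $a\in\ker M$. Then $\|P_ka\|^2=\langle a,M_ka\rangle\to0$. Since $d_k\to0$ and $z^k-x^k\to0$, Lemma 3.2 gives $\langle a,x^k-x^*\rangle\to0$. So the component of $x^k$ in $\ker M$ converges as well.

Therefore $\{x^k\}$ converges, and its limit belongs to $S$ by Lemma 2.2. □

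In the plane, one half-space can be saved.

**Theorem 3.2** *For $n=2$ there is a convergent rule with memory $2$.*

*Proof* Let $g_{k,1}$ be the first coordinate of $g_k$. Put $\theta_k=1$ if $g_{k,1}\ge0$, and $\theta_k=-1$ otherwise. Store the two half-spaces $\{\sum_{j<k}(1\pm\theta_j)h_j\ge0\}$, and project $z^k$ onto the farther one. This is a rule with memory $2$.

Consider an infinite run under Condition 3.1, and fix $x^*\in S_D$. The vectors $\xi_k=x^k-x^*$ satisfy $\|\xi_k\|\to\varrho$ for some $\varrho\ge 0$, and we may assume $\varrho>0$. It suffices to show that all cluster points lie on one line. There are then at most two of them, and $g_k\to0$ excludes exactly two. Lemma 2.2 shows that the limit lies in $S$.

Let $G_k=\sum_{j<k}\theta_jg_j$. Its first coordinate is $\Lambda_k=\sum_{j<k}|g_{j,1}|$. If $\Lambda_k$ is bounded, the first coordinate of $x^k$ converges and we are done. So let $\Lambda_k\to\infty$.

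The stored functions are $s_k\pm\Xi_k$, where $\Xi_k$ is now scalar with gradient $G_k$. Arguing as in Lemma 3.2, we obtain $|\langle G_k,z^k-x^*\rangle|\le c+d_k\|G_k\|$ for some constant $c$. Therefore

$$\frac{|\langle G_k,\xi_k\rangle|}{\|G_k\|}\le\frac c{\Lambda_k}+d_k+\|z^k-x^k\|\to0. \tag{3.4}$$

Also, $|\langle g_k,\xi_k\rangle|=h_k(x^*)+\frac12\|g_k\|^2$ is summable.

Let $b_k$ be the length of the component of $g_k$ orthogonal to $G_k$. By (3.4), the corresponding component of $\xi_k$ has length at least $\varrho/2$ for large $k$. Expanding $\langle g_k,\xi_k\rangle$ in these components, and using (3.4) and (2.4), gives

$$b_k\le e_k+c'\|g_k\|/\Lambda_k,\qquad\text{where }\sum_k e_k<\infty.$$

Let $\varphi_k\in(-\pi/2,\pi/2)$ be the polar angle of $G_k$. For large $k$ we have $|\varphi_{k+1}-\varphi_k|\le2b_k/\Lambda_k$, which tends to zero. Fix $\kappa>0$. Whenever $\cos\varphi_k\ge\kappa$, we have $\|g_k\|\le(|g_{k,1}|+2b_k)/\kappa$. For large such $k$, it follows that

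$$b_k\le2e_k+\frac{2c'|g_{k,1}|}{\kappa\Lambda_k}.$$

Since $\sum|g_{k,1}|/\Lambda_k^2<\infty$, the increments of $\varphi_k$ at these indices are absolutely summable. Thus $\varphi_k$ crosses each nondegenerate compact subinterval of $(-\pi/2,\pi/2)$ only finitely often, so it converges. By (3.4), all cluster points lie on the line through $x^*$ orthogonal to the limiting direction of $G_k$. □

### 3.2 Failure of every rule with $n-1$ stored half-spaces

We construct a mapping that drives the iterates through infinitely many thin spherical shells and rotates them in each shell. Let $n\ge2$ and $C=\mathbb R^n$, so that $T_k=\mathbb R^n$. Place the origin so that $\ln\|x^0\|=1$. For $s\ge-1$, put

$$\Delta_s=2^{-s-1},\qquad A_s=\{x:\Delta_s<\ln\|x\|\le2\Delta_s\}.$$

Fractions of a shell, such as its middle third, are measured in terms of $\ln\|x\|$. For each $s\ge0$, fix smooth radial functions $\omega_s$ and $\chi_s$ with the following properties.

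- We have $0\le\omega_s\le1/\Delta_s$, with $\omega_s=1/\Delta_s$ on the middle third of $A_s$. The function $\omega_s$ vanishes outside $A_s$ and on the inner and outer sixths of $A_s$.
- We have $0\le\chi_s\le1$, with $\chi_s=1$ on $A_s$. The function $\chi_s$ vanishes outside $A_s$ and the adjacent sixths of $A_{s-1}$ and $A_{s+1}$.

A *generator* is a matrix $J=vu^T-uv^T$ with $u,v$ orthonormal. It satisfies $e^{\phi J}=I+\sin\phi\,J+(1-\cos\phi)J^2$. Given generators $J_s$ and numbers $c_s>0$, define $F=\Phi/\mu$, where

$$\Phi(x)=\sum_{s\ge0}c_s\chi_s(x)\big(x-\omega_s(x)J_sx\big). \tag{3.5}$$

Write $\varepsilon=\sum_sc_s\chi_s$. On $A_s$ we have $\Phi(x)=\varepsilon(x)(x-\omega_s(x)J_sx)$ and $\varepsilon\ge c_s$, with $\varepsilon=c_s$ on the middle third. Since $\langle\Phi(x),x\rangle\ge0$ everywhere, $0\in S_D$.

The derivatives of the $s$-th summand in (3.5) are bounded by $c_s$ times constants that do not depend on $J_s$. Hence there are numbers $\bar c_s>0$ such that the following statements hold for all $c_s\le\bar c_s$ and all generators.

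- The mapping $\Phi$ is $C^\infty$ and compactly supported, with Lipschitz constant at most $\min\{\sigma,1/2\}$.
- For each $s\ge0$, both $\varepsilon$ and $\|D\Phi\|$ are at most $L_s:=\Delta_s^3/3000$ on $A_{s-1}\cup A_s\cup A_{s+1}$.

We always take $c_s\le\bar c_s$. The line search then accepts its first trial, so

$$y^k=x^k-\Phi(x^k),\qquad z^k=x^k-\Phi(y^k).$$

In particular, $y^0$ lies in the outer sixth of $A_0$.

Call iteration $k$ *tame* if $\|x^{k+1}-y^k\|\le\|z^k-y^k\|$. Put $\delta_s=\Delta_s/100$. When $y^k\in A_s$, put $\varepsilon_k=\varepsilon(y^k)$ and $\phi_k=\varepsilon_k\omega_s(y^k)$.

**Lemma 3.3** *Suppose that $y^k\in A_s$ and iteration $k$ is tame. Then $x^k$, $x^{k+1}$ and $y^{k+1}$ lie within $\delta_s$ of $y^k$. Moreover,*

$$\|y^{k+1}-e^{-\varepsilon_k}e^{\phi_kJ_s}y^k\|\le\delta_s\varepsilon_k, \tag{3.6}$$

$$0.9\,\varepsilon_k\le\ln\|y^k\|-\ln\|y^{k+1}\|\le1.1\,\varepsilon_k. \tag{3.7}$$

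*Proof* Let $f=\|\Phi(y^k)\|$, so that $f\le6\varepsilon_k/\Delta_s$. The global Lipschitz bound gives $\|x^k-y^k\|\le2f$ and

$$\|x^{k+1}-y^k\|\le\|\Phi(x^k)-\Phi(y^k)\|\le f,\qquad\|y^{k+1}-y^k+\Phi(y^k)\|\le\tfrac32\|x^{k+1}-y^k\|.$$

Thus the three points lie within $3f\le18L_s/\Delta_s\le\delta_s$ of $y^k$.

The ball of radius $\delta_s$ about $y^k$ lies in $A_{s-1}\cup A_s\cup A_{s+1}$. The local Lipschitz bound therefore improves the first estimate to $\|x^{k+1}-y^k\|\le2L_sf$. With $N=-\varepsilon_kI+\phi_kJ_s$, we obtain

$$\|y^{k+1}-(I+N)y^k\|\le3L_sf\le18L_s\varepsilon_k/\Delta_s.$$

Since $\|N\|\le2\varepsilon_k/\Delta_s\le1$, we also have

$$\|(e^N-I-N)y^k\|\le3\|N\|^2\le12L_s\varepsilon_k/\Delta_s^2.$$

Adding these estimates proves (3.6). Finally, (3.7) follows from (3.6), because $e^{\phi_kJ_s}$ is orthogonal and $\|y^k\|\geq1$. □

As long as the iterations are tame, the run does not stop and $\|y^k\|$ decreases. The points $y^k$ visit $A_0,A_1,\dots$ in order, and spend finitely many iterations in each shell. Let $k_s$ be the first index with $y^{k_s}\in A_s$.

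By (3.7) and $\varepsilon_k\le\delta_s$, the sum of the $\varepsilon_k$ over any indices with $y^k\in A_s$ is at most $1.2\Delta_s$. Over a complete passage through the middle third, this sum is at least $\Delta_s/4$. Consequently, each completed shell satisfies

$$\tfrac14\le\sum_{k_s\le k<k_{s+1}}\phi_k\le1.2,\qquad\frac{\Delta_s}{4c_s}\le k_{s+1}-k_s\le\frac{1.2\Delta_s}{c_s}, \tag{3.8}$$

and the upper bounds also hold for a partial passage.

**Lemma 3.4** *Suppose that all iterations before $l$ are tame. Let $j\le l$ and $y^j\in A_s$. Suppose that $y^j,\dots,y^{l-1}$ lie in $A_s\cup A_{s+1}$, and that every shell they meet has generator $J=J_s$. Put $t=\sum_{j\le k<l}\varepsilon_k$ and $\phi=\sum_{j\le k<l}\phi_k$. Then:*

(i) $\|y^l-e^{-t}e^{\phi J}y^j\|\le\delta_st$;

(ii) *every half-space containing $B(0,\Delta_s/2)$ and $e^{\phi J}y^j$ contains $y^l$;*

(iii) *$H_j$ contains $B(0,\Delta_s/2)$ and $y^l$.*

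*Proof* The matrices in (3.6) commute and have norm at most one. Summing the errors proves (i). Note also that $t\le1.8\Delta_s\le1$ and $\phi\le2.4<\pi$.

For (ii), write the half-space as $\{x:\langle a,x\rangle\le b\}$ with $\|a\|=1$, so that $b\ge\Delta_s/2$. By (i),

$$\langle a,y^l\rangle\le e^{-t}b+\delta_st\le b-tb/2+\delta_st\le b.$$

For (iii), let $y=y^j$ and $\omega=\omega_s(y)$. Then $H_j=\{x:\langle y-\omega Jy,x\rangle\le\|y\|^2\}$. This set contains the ball about $0$ of radius $\|y\|/(1+\omega)\ge\Delta_s/2$. It also contains $e^{\phi J}y$, since

$$\langle y-\omega Jy,e^{\phi J}y\rangle=\langle y,e^{\phi J}y\rangle-\omega\sin\phi\,\|Jy\|^2\le\|y\|^2.$$

Now apply (ii). □

**Lemma 3.5** *Suppose that every iteration is tame and that $y^{k_s}$ lies in the range of $J_s$ for every $s$. Then $\{x^k\}$ does not converge.*

*Proof* By Lemma 3.4(i) and (3.8), the point $y^{k_{s+1}}$ is within $O(\Delta_s)$ of a rotation of $y^{k_s}$ through an angle in $[1/4,1.2]$. Hence

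$$\liminf_{s\to\infty}\|y^{k_{s+1}}-y^{k_s}\|\ge2\sin(1/8)>0.$$

On the other hand, $x^k-y^k\to0$ by Lemma 3.3. □

**Theorem 3.3** *Let $n\ge2$. For every rule with memory $m\le n-1$ and every $x^0$, there is a compactly supported $C^\infty$ mapping $F$ such that* VI$(F,\mathbb R^n)$ *has $S_D\ne\emptyset$, while the run is infinite and $\{x^k\}$ does not converge. Consequently, $m(n)\ge n$.*

*Proof* Take $c_s=\bar c_s$. We choose the generators recursively, maintaining the following assertion:

*All iterations before $k_s$ are tame, and $y^{k_s}$ belongs to every $K_i^{k_s}$.*

This is trivial for $s=0$. Suppose that $J_0,\dots,J_{s-1}$ have been chosen and that the assertion holds for $s$, whatever the later generators are.

By Lemma 3.3, all the points $x^j,y^j$ with $j\le k_s$ have logarithmic radius at least $2\Delta_s-\Delta_s/50$. At these points, $\Phi$ does not depend on $J_s,J_{s+1},\dots$. The rule is deterministic, so $y=y^{k_s}$ and the half-spaces $K_i^{k_s}$ are already determined.

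Ignoring those equal to $\mathbb R^n$, write $K_i^{k_s}=\{x:\langle a_i,x\rangle\le b_i\}$. By (2.3) and Lemma 3.4(iii),

$$K_i^{k_s}\supseteq\bigcap_{j<k_s}H_j\supseteq B(0,\Delta_s/2).$$

In particular, $b_i>0$.

There are at most $n-1$ normals $a_i$. Choose a unit vector $v$ orthogonal to $y$ and to all but one of them. Then choose its sign so that $\langle a_i,v\rangle\le0$ for every $i$. Set

$$J_s=(vy^T-yv^T)/\|y\|.$$

For $0\le\phi\le\pi/2$ and every $i$,

$$\langle a_i,e^{\phi J_s}y\rangle=\cos\phi\,\langle a_i,y\rangle+\sin\phi\,\|y\|\langle a_i,v\rangle\le b_i. \tag{3.9}$$

We now use induction on $l=k_s,\dots,k_{s+1}$. Suppose that the iterations before $l$ are tame. By (3.8), (3.9) and Lemma 3.4,

$$y^l\in\bigcap_iK_i^{k_s}\cap\bigcap_{k_s\le j\le l}H_j\subseteq Q_l.$$

The last inclusion holds because (2.3) gives $Q_j\supseteq Q_{j-1}\cap H_j$ for every $j\geq1$. Taking $u=y^l$ in (2.3) shows that iteration $l$ is tame. At $l=k_{s+1}$, we obtain the assertion for $s+1$.

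Thus every iteration is tame, and $y^{k_s}$ lies in the range of $J_s$ by construction. Lemma 3.5 completes the proof. □

Theorems 3.1–3.3 together prove (1.1).

### 3.3 Projection onto one random past half-space

We now keep all the $H_j$, but examine only one of them in each iteration. For each $k$, fix a probability vector $(p_{k,j})_{0\le j\le k}$, and set $p_{k,j}=0$ for $j>k$.

**Algorithm 3.2**

**Step 1.** Choose $x^0\in\mathbb R^n$ and set $k=0$.

**Step 2.** Perform the basic step at $x^k$.

**Step 3.** Draw $i_k=j$ with probability $p_{k,j}$, independently of the earlier draws, and put $x^{k+1}=\Pi_{H_{i_k}}(z^k)$. Increase $k$ by one and return to Step 2.

Let $\mathcal I=\{j:\sum_kp_{k,j}=\infty\}$. We call the sampling law *monotone* if the vectors $(p_{k,j})_{0\le j\le k}$ are either all nondecreasing or all nonincreasing in $j$.

**Theorem 3.4**

(i) *Assume Condition 3.1. If the sampling law is monotone and $\mathcal I$ is infinite, then almost surely Algorithm 3.2 either stops or converges to a point of $S$.*

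(ii) *Let $n\ge2$ and let $\mathcal I$ be finite. For every $x^0$ and every $\gamma>0$, there is a compactly supported $C^\infty$ mapping $F$ such that* VI$(F,\mathbb R^n)$ *has $S_D\ne\emptyset$, while with probability at least $1-\gamma$ the run is infinite and does not converge.*

*Proof* (i) By monotonicity, $\mathcal I$ contains all large integers. Moreover, for each nonempty finite set $\mathcal A\subset\mathcal I$,

$$\sum_k\min_{j\in\mathcal A}p_{k,j}=\infty.$$

Indeed, for $k\ge\max\mathcal A$ the minimum is attained at a fixed endpoint of $\mathcal A$.

Taking expectations in (2.4) shows that, almost surely,

$$\sum_k\sum_{j\le k}p_{k,j}\operatorname{dist}^2(z^k,H_j)<\infty.$$

By the Borel–Cantelli lemma, almost surely $i_k\in\mathcal I$ for all large $k$. Consider an infinite run with these two properties. For every finite $\mathcal A\subset\mathcal I$,

$$\liminf_{k\to\infty}\sum_{j\in\mathcal A}\operatorname{dist}^2(z^k,H_j)=0.$$

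Hence the compact set of cluster points of $\{x^k\}$ meets $\bigcap_{j\in\mathcal A}H_j$. By compactness, some cluster point $\bar x$ lies in every $H_j$ with $j\in\mathcal I$.

Lemma 2.2 gives $\bar x\in S\subseteq C$. Therefore $\bar x\in T_k\cap H_k\cap H_{i_k}$ for all large $k$. By Lemma 2.1 and (2.1), $\|x^k-\bar x\|$ is eventually nonincreasing, so it tends to zero.

(ii) Use (3.5) with a single generator $J_s=J$ whose range contains $x^0$. All iterates remain in that plane. Choose $j_0$ larger than every element of $\mathcal I$.

Take $c_0$ so small that, along a tame run, $y^0,\dots,y^{j_0}$ lie in the outer sixth of $A_0$. For $j<j_0$, the half-space $H_j$ then contains $B(0,\|y^j\|)$. It therefore contains every later point $y^l$ of a tame run.

For $s\ge1$, put

$$U_s=\sum_{i<s}\frac{1.2\Delta_i}{c_i},\qquad V_s=\frac{\Delta_s}{4c_s}.$$

By (3.8), a tame run satisfies $k_s\le U_s$ and $k_{s+1}\ge V_s$. The number $U_s$ depends only on $c_0,\dots,c_{s-1}$. We can therefore choose $c_s\le\bar c_s$ recursively so that

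$$\sum_{j_0\le j<U_s}\ \sum_{k\ge V_s}p_{k,j}\le2^{-s}\gamma.$$

With probability at least $1-\gamma$, there is then no pair $s\ge1$, $k\ge V_s$ with $j_0\le i_k<U_s$.

On this event, suppose that the iterations before $l$ are tame. If $y^l\in A_0\cup A_1$, then Lemma 3.4(iii) gives $y^l\in H_{i_l}$. If $y^l\in A_{s+1}$ with $s\ge1$, then $l\ge V_s$, so either $i_l<j_0$ or $i_l\ge k_s$. In the first case $y^l\in H_{i_l}$ by the choice of $c_0$, and in the second case by Lemma 3.4(iii).

Thus (2.1) shows that iteration $l$ is tame. By induction every iteration is tame, and Lemma 3.5 applies. □

**Remark 3.2** Let $n\geq2$ and let $p_{k,j}$ be proportional to $(j+1)^a$. By Theorem 3.4, convergence on all problems holds exactly when $a\le0$. Uniform sampling is therefore the borderline case. It reduces the arithmetic cost of the correction in [1] from $O(kn)$ to $O(n)$. By (2.4), the complexity bound of Theorem 3.1 still holds on every run.

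**Remark 3.3** The proof of Theorem 3.4(ii) also applies if the farthest half-space is selected from a window $a_k\le j\le k$, where $a_k\to\infty$ is prescribed. It suffices to choose $c_s$ so that $a_k\ge U_s$ whenever $k\ge V_s$. Thus keeping the most recent $99\%$ of the half-spaces does not guarantee convergence, although keeping $n+1$ suitably merged ones does.

## 4 Conclusion

For continuous variational inequalities in $\mathbb R^n$ with a solvable dual problem, the growing memory of the algorithm in [1] can be replaced by $n+1$ merged half-spaces. For $n\ge2$, deterministic rules in the sense of Definition 2.2 need at least $n$, and this number is sufficient in the plane. If all half-spaces are kept, it is enough to examine one uniformly sampled half-space per iteration.

It remains open whether $n$ half-spaces suffice for $n\ge3$, and whether randomized rules can store fewer. The results here are theoretical, and the algorithms have not been tested numerically.
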